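# The Sharp Sample Cost of Knockoffs for ℓ₁ Reconstruction with Correlated Gaussian Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability selection (SS) obtains selection probabilities by discarding data points, and the derandomized knockoff (dKO) obtains them by adding fake variables. We determine the worst-case exchange rate between these two costs for Gaussian explanatory variables with an arbitrary covariance $\Sigma$. Suppose that the variables and their knockoffs have cross-covariance $\Sigma-S$, with $0\prec S\preceq t\Sigma$ and $t<2$. Then the knockoffs multiply the sample size needed for noiseless $\ell_1$ reconstruction by at most $\max\{2,\,2/(2-t)\}$, and this constant is optimal for every $t$. In particular, knockoffs with $S\preceq\Sigma$ never cost more than discarding half of the data. The proof rests on a new subadditivity inequality for the mean squared distance from a Gaussian vector to a convex set. We also construct a noisy, ill-conditioned sparse model in which dKO finds the support exactly. In the same model, SS based on polynomially many plain lasso fits has no power at false discovery rates below $1/4$, however large the resampling rate.

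## 1. Introduction

The aim of variable selection is to find the explanatory variables on which a response depends, while keeping the false discovery rate (FDR) small. When there are many candidates, a common approach is to run a randomized selector repeatedly and keep the variables that it selects often. Stability selection (SS) [1, 2] runs the lasso on resampled data. The derandomized knockoff (dKO) [3] runs it after appending a random knockoff copy [4, 5] of every variable.

Each run therefore solves a harder problem than the original one, with fewer distinct data points in SS and twice as many unknowns in dKO. Ren, Wei and Candès [3] counted the use of all the data as an advantage of dKO. Takahashi [6] quantified the comparison by the replica method for independent Gaussian variables. He explained the power at small noise through the *reconstruction limit*, the sample size above which a noiseless run recovers the signal. By this measure dKO usually beats the standard bootstrap, but loses to a bootstrap with a higher resampling rate. He left correlated variables open, and cautioned that the advantage of oversampled SS might be an artifact of independence.

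For independent variables, rigorous asymptotics are available for knockoffs [7] and for subsampled estimators [8]. For correlated variables, the power of knockoffs has been studied under regularity conditions on the augmented covariance [9, 10] and for block designs with rare and weak signals [11]. Knockoffs are also known to lose much of their power when the augmented covariance is nearly singular [12, 13]. For SS, there is a mean-field approximation for correlated data [14]. The general comparison of reconstruction limits in [15] loses a factor that grows with the condition number. To our knowledge, no bound on the cost of knockoffs that is uniform over covariances was known.

This paper gives the optimal such bound. Let $M_{\rm L}$ be the reconstruction limit of the lasso, and $M_{\rm KO}$ that of the lasso with knockoffs. For Gaussian variables with any covariance $\Sigma\succ0$, any nonzero signal, and any knockoff parameter $0\prec S\preceq t\Sigma$ with $t<2$, we prove (Theorem 2)

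$$M_{\rm L}\le M_{\rm KO}\le\max\Big\{2,\frac{2}{2-t}\Big\}M_{\rm L}.$$

The inequality holds in every dimension, and the constant cannot be lowered. For $S\preceq\Sigma$, it says that the reconstruction limit of dKO is never worse than that of SS with half-samples, the scheme proposed in [1, 2]. One half is the largest fraction for which this is true. For such $S$ and a suitable $\lambda$, we also bound the selection errors of dKO in noise once the sample size exceeds $2M_{\rm L}$ by a constant factor (Corollary 1).

We then show that the advantage of oversampled SS need not survive correlation (Theorem 3). The example has $N$ variables, three of them relevant, and a condition number of order $N^a$, where $a>0$ is arbitrarily small. With $N^\beta$ data points, for any $a<\beta<1$, dKO finds the support. SS with polynomially many plain lasso fits has zero power at every FDR level below $1/4$.

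The main tool is Theorem 1. It states that the mean squared Mahalanobis distance from a Gaussian vector to a product of two symmetric convex sets is largest when the two blocks are independent. It also has a version for two copies of a non-symmetric set. The statement resembles the Gaussian correlation inequality, and we use the same interpolation of covariances as Royen [16]. We also use a classical covariance identity [17], in the spirit of Hu's inequality for convex functions [18]. The new step is a pointwise inequality between Jacobians, which fixes the sign of the derivative along the interpolation.

Sec. 2 describes the setup, and Sec. 3 proves the Gaussian inequality. Sec. 4 relates it to reconstruction. Sec. 5 compares SS and dKO, and Sec. 6 discusses the results. The appendices contain the two remaining proofs.

### 1.1 Notations

| Notation | Description |
|---|---|
| $\lvert d\rvert$, $\lvert d\rvert_1$, $\lvert d\rvert_\Omega$ | Euclidean norm, $\ell_1$ norm, and $(d^\top\Omega d)^{1/2}$ |
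| $\lVert A\rVert_F$ | Frobenius norm |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $f_K(d)$ | support function $\max_{u\in K}u\cdot d$ |
| $e(\tau)$ | $\mathbb E(\lvert g\rvert-\tau)_+^2$ for $g\sim\mathcal N(0,1)$ |
| $o_P(1)$ | a term that tends to zero in probability |

## 2. Setup

### 2.1 Data generation process

The data $D=\{(x_\mu,y_\mu)\}_{\mu=1}^M$ are independent, with

$$y_\mu=x_\mu\cdot w_0+\epsilon_\mu,\qquad x_\mu\sim\mathcal N(0,\Sigma),\qquad \epsilon_\mu\sim\mathcal N(0,\Delta).$$

The noise is independent of $x_\mu$. The covariance $\Sigma\succ0$ and the signal $w_0\in\mathbb R^N\setminus\{0\}$ are arbitrary. The setting of [6] is $\Sigma=I/N$.

As in [6], the true positive rate (TPR) of a selected set is the fraction of the support of $w_0$ that it contains. Its FDR is the fraction of its elements that lie outside the support.

### 2.2 Algorithms

Both algorithms return $\{i:\Pi_i>\Pi_{\rm th}\}$, where $\Pi_i$ is the probability, given $D$, that one run selects variable $i$. With finitely many runs, $\Pi_i$ is the observed frequency.

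A run of SS draws $M_B=\mu_BM$ data points with replacement. With $c_\mu$ the multiplicity of point $\mu$, it computes

$$\hat w\in\arg\min_w\ \frac12\sum_\mu c_\mu(y_\mu-x_\mu\cdot w)^2+\lambda|w|_1,$$

and selects $i$ if $\hat w_i\ne0$. Asymptotically, a fraction $p=1-e^{-\mu_B}$ of the data points appears in a run. The half-sampling of [1, 2] has $p=1/2$.

A run of dKO draws knockoffs $\tilde x_\mu$ given $x_\mu$, independently of the noise, so that $(x_\mu,\tilde x_\mu)$ is centered Gaussian with covariance

$$\Omega_S=\begin{pmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{pmatrix},\qquad S={\rm diag}(s_1,\dots,s_N).$$

This matrix is positive definite exactly when $0\prec S\prec2\Sigma$. The run computes

$$(\hat w,\hat{\tilde w})\in\arg\min_{w,\tilde w}\ \frac12\sum_\mu(y_\mu-x_\mu\cdot w-\tilde x_\mu\cdot\tilde w)^2+\lambda(|w|_1+|\tilde w|_1),$$

and selects $i$ if $Z_i=|\hat w_i|-|\hat{\tilde w}_i|>Z_{\rm th}$. The knockoffs of [6] have $S=\Sigma$. Halving any valid $S$ gives a matrix with $S\preceq\Sigma$.

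## 3. Interpolation Method

### 3.1 The distance functional

Let $\Omega\succ0$ be an $n\times n$ matrix, and let $K\subset\mathbb R^n$ be nonempty, compact and convex. Define

$$\varphi(G,\Omega)=\min_{u\in K}|G-u|^2_{\Omega^{-1}}=\max_{d\in\mathbb R^n}\big\{2G\cdot d-|d|_\Omega^2-2f_K(d)\big\},\tag{1}$$

$$\Psi(\Omega,K)=\mathbb E_{G\sim\mathcal N(0,\Omega)}\,\varphi(G,\Omega).$$

The two forms in (1) agree by convex duality. The unique optimizers satisfy $d(G)=\Omega^{-1}(G-u(G))$. Hence $d$ is Lipschitz in $G$, and

$$\varphi=|d|_\Omega^2,\qquad \nabla_G\varphi=2d,\qquad \nabla_\Omega\varphi=-dd^\top.\tag{2}$$

Enlarging $K$ can only decrease $\Psi$. If $\Omega$ is block diagonal and $K$ is a product over the blocks, then $\Psi$ is the sum of its values on the blocks.

### 3.2 A matrix inequality

For symmetric $J$ and $J'$, the next lemma follows from the Lipschitz property of the matrix absolute value [19]. We need it without symmetry.

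**Lemma 1.** *Let $P,P'$ be orthogonal projections. Let $J,J'$ be real matrices with $J=PJP$, $J^2=P$, $J'=P'J'P'$ and $J'^2=P'$. Then*

$$\|P-P'\|_F\le\|J-J'\|_F.$$

*Proof.* Put $Q=I-P$, $Q'=I-P'$ and $Y=J-J'$. Two of the four mutually orthogonal blocks of $Y=(P'+Q')Y(P+Q)$ are $Q'YP=Q'J$ and $P'YQ=-J'Q$. Therefore

$$\|Y\|_F^2\ge{\rm tr}(Q'JJ^\top)+{\rm tr}(QJ'^\top J').$$

The transposes of $J$ and $J'$ satisfy the same hypotheses, so also

$$\|Y\|_F^2\ge{\rm tr}(Q'J^\top J)+{\rm tr}(QJ'J'^\top).$$

Since $(JJ^\top)(J^\top J)=P$, the matrices $JJ^\top$ and $J^\top J$ are positive definite and mutually inverse on the range of $P$. Thus $JJ^\top+J^\top J\succeq2P$, and likewise for $J'$. Averaging the two bounds gives

$$\|Y\|_F^2\ge{\rm tr}(Q'P)+{\rm tr}(QP')=\|P-P'\|_F^2.\qquad\square$$

### 3.3 Subadditivity

**Theorem 1.** *Let $\Omega=\begin{pmatrix}\Sigma_1&\Gamma\\ \Gamma^\top&\Sigma_2\end{pmatrix}\succ0$, and let $K_1,K_2$ be nonempty compact convex sets.*

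*(i) If $K_1=-K_1$ and $K_2=-K_2$, then*

$$\Psi(\Omega,K_1\times K_2)\le\Psi(\Sigma_1,K_1)+\Psi(\Sigma_2,K_2).$$

*(ii) Suppose that $\Sigma_1=\Sigma_2=\Sigma$, that $K_1=K_2=K$, and that $\Gamma=\Gamma^\top\succeq-\gamma\Sigma$ for some $0\le\gamma<1$. Then*

$$\Psi(\Omega,K\times K)\le\frac{2}{1-\gamma}\Psi(\Sigma,K).$$

*Proof.* The distance $\sqrt\varphi$ is Lipschitz in the set with respect to the Hausdorff metric. We may therefore assume that $K_1$ and $K_2$ are polytopes.

For $0\le r\le1$, let $\Omega_r\succ0$ be the matrix $\Omega$ with $\Gamma$ replaced by $r\Gamma$. Write $\dot\Omega$ for its derivative in $r$, and put $\Psi_r=\Psi(\Omega_r,K_1\times K_2)$. Then $\Psi_0=\Psi(\Sigma_1,K_1)+\Psi(\Sigma_2,K_2)$. Fix $r>0$, and let $d(G)$ be the maximizer in (1) for $\Omega_r$.

*Step 1: the Jacobian.* The normal fans of $K_1$ and $K_2$ partition the space into finitely many relatively open product cones. On each cone, $f_{K_1\times K_2}(d)=u\cdot d$ for a fixed vector $u$. Suppose that $d(G)$ lies in such a cone, with linear span $E=E_1\times E_2$. Then $d(G)$ maximizes $2(G-u)\cdot d-|d|^2_{\Omega_r}$ over $E$, so

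$$d(G)=R\,(G-u),\qquad R=\Omega_r^{-1/2}P\,\Omega_r^{-1/2},\tag{3}$$

where $P$ is the orthogonal projection onto $\Omega_r^{1/2}E$. The Lipschitz map $d$ thus agrees at every point with one of finitely many affine maps. Its Jacobian $R(G)$ has the form (3) almost everywhere. In particular, $R=R^\top$ and $R\Omega_rR=R$.

*Step 2: the derivative.* By (2) and Gaussian integration by parts,

$$\frac{{\rm d}\Psi_r}{{\rm d}r}=\mathbb E\,{\rm tr}(\dot\Omega R)-\mathbb E\,d^\top\dot\Omega d
={\rm tr}\big[\dot\Omega\,(\mathbb ER-{\rm Cov}\,d)\big]-m^\top\dot\Omega m,\tag{4}$$

where $m=(m_1,m_2)=\mathbb Ed$. Let $G'$ be an independent copy of $G$, and put $R_\xi=R(\xi G+\sqrt{1-\xi^2}\,G')$. The Gaussian covariance identity for Lipschitz maps [17] states that

$${\rm Cov}\,d=\int_0^1\mathbb E[R\,\Omega_rR_\xi]\,{\rm d}\xi.$$

The pair $(R,R_\xi)$ is exchangeable and $R\Omega_rR=R$. Hence

$$\mathbb ER-{\rm Cov}\,d=\frac12\int_0^1\mathbb E[W_\xi\Omega_rW_\xi]\,{\rm d}\xi,\qquad W_\xi=R-R_\xi.\tag{5}$$

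*Step 3: the sign.* Let $U={\rm diag}(I,-I)$, so that $2r\dot\Omega=\Omega_r-U\Omega_rU$. The matrix $T=\Omega_r^{1/2}U\Omega_r^{-1/2}$ satisfies $T^2=I$. It preserves $\Omega_r^{1/2}E$ for every product subspace $E$, because $UE=E$.

Let $P,P'$ be the projections that correspond to $R,R_\xi$ in (3). Then $J=TP$ and $J'=TP'$ satisfy the hypotheses of Lemma 1. Moreover,

$$P-P'=\Omega_r^{1/2}W_\xi\Omega_r^{1/2},\qquad J-J'=\Omega_r^{1/2}UW_\xi\Omega_r^{1/2}.$$

It follows that

$$2r\,{\rm tr}(\dot\Omega W_\xi\Omega_rW_\xi)=\|P-P'\|_F^2-\|J-J'\|_F^2\le0.$$

With (4) and (5), this gives

$$\frac{{\rm d}\Psi_r}{{\rm d}r}\le-2m_1^\top\Gamma m_2.\tag{6}$$

*Step 4: the mean.* In case (i), $d$ is an odd function of $G$. Thus $m=0$, and $\Psi_1\le\Psi_0$.

In case (ii), the problem is invariant under exchanging the blocks, so $m_1=m_2$. By (6), ${\rm d}\Psi_r/{\rm d}r\le2\gamma|m_1|_\Sigma^2$. By (2) and Jensen's inequality,

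$$\Psi_r\ge|m|^2_{\Omega_r}\ge2(1-r\gamma)|m_1|_\Sigma^2.$$

Hence $(1-r\gamma)\Psi_r$ is nonincreasing in $r$, which proves (ii). $\square$

## 4. Reconstruction Limit

We treat the two algorithms together. Let $A$ have $M$ independent $\mathcal N(0,\Omega)$ rows. Let $\theta_0\neq0$, and let $K$ be the subdifferential of $|\cdot|_1$ at $\theta_0$. Define

$$M_*(\Omega,\theta_0)=\min_{\tau\ge0}\Psi(\Omega,\tau K).\tag{7}$$

The minimum is attained at some $\tau_*$, because $0\notin K$. For $\Omega=I_N$ and $\rho N$ nonzero entries, (7) equals $N\min_\tau\{\rho(1+\tau^2)+(1-\rho)e(\tau)\}$. This is the usual $\ell_1$ threshold, on which the comparison in [6] is based.

**Proposition 1.** *Consider any sequence of such problems.*

*(i) Suppose that $M_*\to\infty$. The probability that $\theta_0$ is the unique minimizer of $|\theta|_1$ subject to $A\theta=A\theta_0$ tends to $1$ if $(M-M_*)/\sqrt{M_*}\to+\infty$. It tends to $0$ if this ratio tends to $-\infty$.*

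*(ii) Suppose that $M\to\infty$ and $M_*\le qM$ for a fixed $q<1$. Let $y=A\theta_0+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\Delta I)$, $\Delta>0$. Then the lasso with $\lambda=\tau_*\sqrt{M\Delta}$ satisfies*

$$|\hat\theta-\theta_0|_\Omega^2\le\Delta\Big(\frac{q}{(1-q)^2}+o_P(1)\Big).$$

This proposition is essentially known [20–22]. Appendix A gives a proof, to make clear that it needs no condition on $\Omega$.

The reconstruction limits of the lasso, of dKO, and of SS with a fraction $p$ of distinct points are therefore

$$M_{\rm L}=M_*(\Sigma,w_0),\qquad M_{\rm KO}=M_*(\Omega_S,(w_0,0)),\qquad M_{\rm SS}=M_{\rm L}/p.$$

The last formula holds to leading order, since repeated data points add no constraints.

## 5. Performance Comparison

### 5.1 The cost of knockoffs

**Theorem 2.** *Let $0<t<2$. For every $N$, every $\Sigma\succ0$, every $w_0\ne0$ and every diagonal $S$ with $0\prec S\preceq t\Sigma$,*

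$$M_{\rm L}\le M_{\rm KO}\le\max\Big\{2,\frac2{2-t}\Big\}M_{\rm L}.\tag{8}$$

*For each $t$, the constant on the right is the smallest possible, even among matrices $\Sigma$ with unit diagonal. The ratio $2/(2-t)$ is approached by equicorrelated knockoffs, $S=t\lambda_{\min}(\Sigma)I$.*

*Proof.* Let $K$ be the subdifferential of $|\cdot|_1$ at $w_0$. The subdifferential at $(w_0,0)$ is $K\times[-1,1]^N$. Write the variable in the maximum (1) as $(d,\tilde d)$. Restricting it to $\tilde d=0$ gives $M_{\rm L}\le M_{\rm KO}$.

For the upper bound, note that $K\subset[-1,1]^N$. Apply Theorem 1(ii) with $\Gamma=\Sigma-S$ and $\gamma=(t-1)_+$. For every $\tau\ge0$,

$$\Psi\big(\Omega_S,\tau(K\times[-1,1]^N)\big)\le\Psi(\Omega_S,\tau K\times\tau K)\le\frac2{1-\gamma}\Psi(\Sigma,\tau K).$$

Minimizing over $\tau$ proves (8). Two examples show that the constant is optimal.

*The ratio $2$.* Let $w_0=(1,1,0,\dots,0)$ and $\eta=N^{-2}$. Let $\Sigma$ be the identity, except that $\Sigma_{12}=\Sigma_{21}=\eta-1$. Take $S=\min\{t,1\}\,{\rm diag}(\eta,\eta,1,\dots,1)$, so that $S\preceq t\Sigma$. The choice $\tau=0$ gives $M_{\rm L}\le N$ and $M_{\rm KO}\le2N$.

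In the augmented problem, use the deterministic vector $d=-(\tau/\eta)(1,1)$, $\tilde d=0$ on the first two variables. By (1), their block contributes at least $2\tau^2/\eta$. Hence $\tau_*^2\le1/N$. Each of the other $N-2$ variables, together with its knockoff, contributes a fixed continuous function of $\tau$ that equals $2$ at $\tau=0$. Thus $M_{\rm KO}\ge(2-o(1))N$.

*The ratio $2/(2-t)$.* Take $k$ variables with positive coefficients, unit variances and pairwise correlation $1/4$. Let $\Sigma_0$ be their covariance and $\bar x$ their average, which has variance $\sigma^2=1/4+3/(4k)$. Add one irrelevant variable

$$x_0=h\bar x+\sqrt v\,z,\qquad h=\sqrt{1-v}/\sigma,$$

where $z$ is an independent standard Gaussian. Finally, add $n$ independent standard Gaussian variables, all irrelevant. We first let $n\to\infty$, and then let $k\to\infty$ and $v\to0$, so that $h\to2$.

The first $k+1$ variables have precision matrix $(\Sigma_0^{-1}\oplus0)+\pi\pi^\top/v$, where $\pi=(-h/k,\dots,-h/k,1)$. Since $\Sigma_0^{-1}\preceq\frac43I$ and $|\pi|\to1$, we have $\lambda_{\min}(\Sigma)=v(1+o(1))$. Put $S=sI$ with $s=t\lambda_{\min}(\Sigma)$.

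In the minimum (1), take $u=\tau(1,\dots,1)$ on the first block. This gives

$$\Psi(\Sigma,\tau K)\le k+1+c\tau^2+ne(\tau),\qquad c=\sigma^{-2}+(h-1)^2/v.$$

For the augmented problem, consider the direction $d=(-h/k,\dots,-h/k,\frac12)$, $\tilde d=(0,\dots,0,\frac12)$ on the first block. The support function of the subdifferential equals $1-h$ in this direction. The squared norm of the direction is

$$|d+\tilde d|_\Sigma^2-2d^\top S\tilde d=v-s/2.$$

Use its best positive multiple in the maximum (1). Optimize over the last $n$ original coordinates, and set their knockoff coordinates to zero. The result is

$$\Psi\big(\Omega_S,\tau(K\times[-1,1]^N)\big)\ge\tilde c\tau^2+ne(\tau),\qquad \tilde c=\frac{(h-1)^2}{v-s/2}.$$

Since $\log e(\tau)\sim-\tau^2/2$, we have $\min_\tau\{c\tau^2+ne(\tau)\}\sim2c\log n$ for every fixed $c>0$. Hence $\liminf_nM_{\rm KO}/M_{\rm L}\ge\tilde c/c$, and $\tilde c/c\to2/(2-t)$. $\square$

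Taking many independent copies of either example leaves the ratio unchanged. The constant is thus also optimal in the proportional regime of [6].

Theorem 2 determines exactly when the argument of [3] is valid for reconstruction. The inequality $M_{\rm KO}\le M_{\rm SS}$ holds for all $\Sigma$, all $w_0$ and all $S\preceq t\Sigma$ if and only if

$$p\le\tfrac12\min\{1,\,2-t\}.$$

For $S\preceq\Sigma$, this means half-sampling, or a bootstrap with $\mu_B\le\log2$. The bootstraps with $\mu_B=1$ and $\mu_B=2$ can improve on such knockoffs by factors of at most $1.27$ and $1.73$, respectively.

In contrast, the cost is unbounded as $S$ approaches $2\lambda_{\min}(\Sigma)I$, the usual equicorrelated choice for strongly correlated variables. This is a sharp counterpart of the loss of power found in [12].

### 5.2 Selection in noise

**Corollary 1.** *Let $0\prec S\preceq\Sigma$ and $\Delta>0$. Suppose that $M\to\infty$ and $2M_{\rm L}\le qM$ for a fixed $q<1$. For $b>0$, run dKO with $Z_{\rm th}=b/2$, $\Pi_{\rm th}=1/2$, and the $\lambda$ that Proposition 1(ii) assigns to the augmented problem. Let $\mathcal E$ consist of the selected variables with $w_{0,i}=0$ and the unselected variables with $|w_{0,i}|\ge b$. Then*

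$$\sum_{i\in\mathcal E}s_i\le\frac{16\Delta}{b^2}\Big(\frac q{(1-q)^2}+o_P(1)\Big).$$

*Proof.* Fix $C>q/(1-q)^2$. Let $(d,\tilde d)=(\hat w-w_0,\hat{\tilde w})$, and call a run good if $|(d,\tilde d)|^2_{\Omega_S}\le C\Delta$. By Theorem 2, Proposition 1(ii) and Markov's inequality, a run is good with conditional probability $1-o_P(1)$ given $D$.

Since $S\preceq\Sigma$, we have $\Omega_S\succeq{\rm diag}(S,S)$. A good run therefore satisfies $\sum_is_i(d_i^2+\tilde d_i^2)\le C\Delta$.

Each $i\in\mathcal E$ is misclassified by a run with conditional probability at least $1/2$. Misclassification requires $|d_i|+|\tilde d_i|\ge b/2$, and hence $d_i^2+\tilde d_i^2\ge b^2/8$. Taking the conditional expectation over good runs gives

$$\big(\tfrac12-o_P(1)\big)\frac{b^2}8\sum_{i\in\mathcal E}s_i\le C\Delta.\qquad\square$$

The sample size condition involves only the original design. In the scaling of [6], with all $s_i$ of order $1/N$, the corollary bounds $|\mathcal E|/N$ by a multiple of $\Delta/b^2$.

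### 5.3 Oversampling under correlation

As $\mu_B\to\infty$, the limit $M_{\rm SS}$ decreases to $M_{\rm L}\le M_{\rm KO}$. One might conclude that sufficiently oversampled SS always selects at least as well as dKO. The next theorem shows that it does not.

Fix $0<a<\beta<1$, and put $M=\lfloor N^\beta\rfloor$ and $v=N^{-a}$. In this subsection and in Appendix B, subscripts on $x$ label variables. Let $z$ and the $x_i$ with $i\ne3$ be independent standard Gaussians, and set

$$x_3=\sqrt{\tfrac{1-v}2}\,(x_1+x_2)+\sqrt v\,z,\qquad w_0=(v^{-1/2},v^{-1/2},0,1,0,\dots,0),\qquad\Delta=1.\tag{9}$$

Take $S={\rm diag}(v/2,v/2,v/2,1,\dots,1)$. The precision matrix of $(x_1,x_2,x_3)$ has norm at most $1+(2-v)/v=2/v$, so $S\preceq\Sigma$. The upper bound used in the second example above gives $M_{\rm L}=O(N^a\log N)$. Both algorithms are therefore far above their reconstruction limits.

**Theorem 3.** *Fix $C,\mu_0>0$. In model (9), run SS for at most $N^C$ predetermined pairs $(\lambda,\mu_B)$ with $\lambda>0$ and $\mu_B\ge\mu_0$, using at most $N^C$ resamples for each pair. With probability tending to one, the following statements hold.*

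*(i) dKO with $\lambda=\sqrt M\log^2N$ and $Z_{\rm th}=\Pi_{\rm th}=1/2$ has ${\rm TPR}=1$ and ${\rm FDR}=0$.*

*(ii) For every pair and every $\Pi_{\rm th}$, SS has ${\rm TPR}=0$ or ${\rm FDR}\ge1/4$.*

*(iii) Suppose that $\beta<2a$, and let a run of SS select $i$ when $|\hat w_i|>w_{\rm th}$. Then no pair, no $\Pi_{\rm th}$ and no $w_{\rm th}\ge0$ yields the true support.*

The proof is in Appendix B. The obstacle for SS is the failure of the irrepresentable condition [23]. That resampling alone need not remove this obstacle was observed in [1]; see also [24]. Theorem 3 proves it down to arbitrarily small $\lambda$, where the lasso nearly interpolates. Part (iii) shows that thresholding the coefficients does not help between the sample sizes $N^a$ and $N^{2a}$. dKO succeeds because $x_3$ and its knockoff receive the same bias, which cancels in $Z_3$.

## 6. Summary and Discussion

For Gaussian variables with arbitrary covariance, the worst-case cost of knockoffs for $\ell_1$ reconstruction is exactly $\max\{2,2/(2-t)\}$ over the class $S\preceq t\Sigma$. This suggests a design rule that can be checked before seeing the response: choose $S\preceq\Sigma$. Such knockoffs cost no more than half-sampling. Larger resampling rates can save at most a factor of two over them in reconstruction. For selection, Theorem 3 shows that SS can still fail with polynomially more data than dKO needs.

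The proof of (8) uses neither the diagonal form of $S$ nor any special property of the $\ell_1$ norm. The subdifferential of any norm lies in the dual unit ball. Hence (8) also holds for the quantities (7) defined with group knockoffs, and with any norm applied separately to $w$ and $\tilde w$.

Several limitations remain. Corollary 1 is an upper bound with an oracle value of $\lambda$, and it does not order the full TPR–FDR curves at a fixed noise level. Theorem 3 concerns an ill-conditioned design outside the proportional regime, and it does not cover the randomized penalties of [1]. Whether the factor two persists for non-Gaussian knockoffs is open.

## Appendix A: Proof of Proposition 1

We use two published results.

*Gordon's inequality, with Gaussian concentration* [20]. Let $T$ be a compact subset of $\{|d|_\Omega=R\}$, and let $F$ be continuous. With $G\sim\mathcal N(0,\Omega)$, and with probability at least $1-e^{-u^2/2}$,

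$$\min_{d\in T}\{|Ad|+F(d)\}\ge(\sqrt M-1-u)R-\mathbb E\max_{d\in T}\{G\cdot d-F(d)\}.\tag{10}$$

*The approximate kinematic formula* [21, Theorem 7.1]. Let $\mathcal C$ be a closed convex cone with polar $\mathcal C^\circ$. Put $\delta=\mathbb E\,{\rm dist}^2(g,\mathcal C^\circ)$ for a standard Gaussian vector $g$. If $M\le\delta-u$, the kernel of a standard Gaussian matrix with $M$ rows meets $\mathcal C\setminus\{0\}$ with probability at least $1-4\exp\{-u^2/(8(\delta+u))\}$.

Write $f=f_K$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\max_{|d|_\Omega=1}\{G\cdot d-\tau_*f(d)\}\le\sqrt{M_*}.\tag{11}$$

*Success in (i).* Here $\sqrt M-\sqrt{M_*}\to\infty$. By (10) and (11), with probability tending to one, $|Ad|+\tau_*f(d)>0$ for all $d\ne0$. Every nonzero $d$ with $Ad=0$ then satisfies $|\theta_0+d|_1\ge|\theta_0|_1+f(d)>|\theta_0|_1$.

*Failure in (i).* Let $\mathcal C=\Omega^{1/2}\{f\le0\}$. Since $|\cdot|_1$ is piecewise linear, $\theta_0$ is not the unique minimizer when the kernel of $A\Omega^{-1/2}$ meets $\mathcal C\setminus\{0\}$. For this cone,

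$$\delta=\mathbb E\min_{\tau\ge0}\phi(\tau)^2\le M_*,\qquad \phi(\tau)={\rm dist}(g,\tau\Omega^{-1/2}K).$$

By the kinematic formula, it suffices to show that $\sqrt\delta\ge\sqrt{M_*}-C$ for an absolute constant $C$. (See [25] for such a bound under an additional assumption.)

The function $\phi$ is convex in $\tau$ and $1$-Lipschitz in $g$. Its variance is at most one, so $\nu=\min_\tau\mathbb E\phi(\tau)\ge\sqrt{M_*}-1$. Let $\tau_0$ attain $\nu$. For $u>0$, let $[\tau_-,\tau_+]$ be the interval on which $\mathbb E\phi\le\nu+2u$, and let $\tau_1$ be its midpoint.

With probability at least $1-8e^{-u^2/2}$, we have $|\phi-\mathbb E\phi|<u$ at the four points $\tau_\pm,\tau_0,\tau_1$. Then $\phi(\tau_+)>\phi(\tau_0)$, and the same holds at $\tau_-$ unless $\tau_-=0$. So $\phi$ attains its minimum in $[\tau_-,\tau_+]$. On this interval, convexity gives

$$\phi(\tau)\ge2\phi(\tau_1)-\phi(2\tau_1-\tau)\ge2(\nu-u)-(\nu+3u)=\nu-5u.$$

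Integrating this tail bound gives $\sqrt\delta\ge\mathbb E\min_\tau\phi\ge\nu-C$, as required.

*Part (ii).* Let $\hat d=\hat\theta-\theta_0$. The optimality condition and the monotonicity of the subdifferential give $(\epsilon-A\hat d)\cdot A\hat d\ge\lambda f(\hat d)$. Equivalently,

$$|A\hat d-\epsilon/2|^2\le|\epsilon|^2/4-\lambda f(\hat d).$$

Put $c=\sqrt{M\Delta}/2$, so that $\lambda=2c\tau_*$. Consider the convex function $H(d)=|Ad-\epsilon/2|+\tau_*f(d)$. The inequality $x\le x^2/(2c)+c/2$ gives

$$\max\{H(0),H(\hat d)\}\le\frac{|\epsilon|^2}{8c}+\frac c2=\sqrt{M\Delta}\,\big(\tfrac12+o_P(1)\big).$$

Fix $x>\sqrt q/(1-q)$. Apply (10) and (11), treating $\epsilon$ as an extra Gaussian column with the fixed coefficient $-1/2$. This yields

$$\min_{|d|_\Omega=x\sqrt\Delta}H(d)\ge\sqrt{M\Delta}\,\Big(\sqrt{x^2+\tfrac14}-x\sqrt q-o_P(1)\Big).$$

By the choice of $x$, we have $\sqrt{x^2+1/4}-x\sqrt q>1/2$. With probability tending to one, the segment from $0$ to $\hat d$ therefore misses this sphere, so $|\hat d|_\Omega<x\sqrt\Delta$. $\square$

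## Appendix B: Proof of Theorem 3

Here $x_i,\tilde x_i,z,\epsilon$ denote columns in $\mathbb R^M$, and $B=v^{-1/2}$. The symbol $\lesssim$ hides a fixed power of $\log N$. Each event below fails with probability smaller than every power of $N$, by standard Gaussian and binomial tail bounds. For SS these bounds are uniform in $\lambda$ and $\mu_B$. It is therefore enough to treat one run, and then to use a union bound for SS and Markov's inequality for dKO.

### B.1 dKO

We use the primal–dual witness construction [26]. First solve the lasso on the matrix $A$ of the eight columns $x_i,\tilde x_i$ with $i\le4$. Let $\Omega$ be their covariance, $d$ the estimation error, and $r=\epsilon-Ad$ the residual.

Uniformly over $\mathbb R^8$, we have $\frac M2|d|_\Omega^2\le|Ad|^2\le2M|d|_\Omega^2$ and $|\epsilon\cdot Ad|\lesssim\sqrt M|d|_\Omega$. Since $\Omega\succeq(v/2)I$, we also have $|d|_1\le4B|d|_\Omega$. The optimality condition gives $|Ad|^2\le\epsilon\cdot Ad+\lambda|d|_1$, and hence

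$$|d|_\Omega\lesssim(Mv)^{-1/2}.\tag{12}$$

The right side decays as a power of $N$, so $|r|\le2\sqrt M$. Every other column is independent of $r$, and its inner product with $r$ is at most $2\sqrt M\log N<\lambda$ in absolute value. The restricted solution, padded with zeros, is thus the unique solution of the full problem.

Since $\Omega_S\succeq{\rm diag}(S,S)$, (12) gives $Z_1,Z_2=B(1+o(1))$ and $Z_4=1+o(1)$.

It remains to bound $Z_3$. Put $\zeta=(x_3-\tilde x_3)/2$ and $\kappa=\hat w_3-\hat{\tilde w}_3$, so that $|Z_3|\le|\kappa|$. The entries of $\zeta$ have variance $v/4$. This column is independent of $\epsilon$, of $x_3+\tilde x_3$ and of the other six columns. Write $Ad=\kappa\zeta+A'd'$, where $A'$ consists of $x_3+\tilde x_3$ and those six columns.

The optimality conditions for $\hat w_3$ and $\hat{\tilde w}_3$, with the monotonicity of the sign, give $\kappa\,\zeta\cdot r\ge0$. Hence

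$$|\kappa|\,|\zeta|^2\le|\zeta\cdot(\epsilon-A'd')|\lesssim|\zeta|\,(1+|d|_\Omega).$$

The last bound holds uniformly over $d'\in\mathbb R^7$, by independence. Thus $|Z_3|\lesssim(Mv)^{-1/2}$, and the run selects exactly $\{1,2,4\}$. This proves (i).

### B.2 SS

Replace $c_\mu$ by $\omega_\mu=c_\mu/\mu_B$, and rescale $\lambda$ accordingly. Then $\sum_\mu\omega_\mu=M$ and $\max_\mu\omega_\mu\le\log^2N$. We condition on these weights and write $\omega$ for their diagonal matrix.

We consider the full problem, and the *frozen* problem in which $w_3$ is fixed at a deterministic value $\alpha$ with $0\le\alpha\lesssim1$. The frozen problem is a lasso on the independent columns $x_i$, $i\ne3$. Its noise is $\epsilon_\alpha=\epsilon-\alpha\sqrt v\,z$, and its first two true coefficients equal $B-\alpha\sqrt{(1-v)/2}$.

In either problem, let $w^*$ be the true coefficient vector, $\epsilon^*$ the noise, and $\hat w$ any solution. Let $\psi$ be $\omega$ times the residual, which does not depend on the choice of solution.

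*Step 1: bounds for all $\lambda$.* Let $X_0$ consist of $4M$ columns with indices above $4$. Its smallest singular value is at least $\sqrt M/2$. So $\epsilon^*=X_0u$ for some $u$ with $|u|_1\le4|\epsilon^*|$. The vector $w^*+u$ has zero loss, and therefore $|\hat w|_1\le|w^*+u|_1$. Moreover, each entry of $X_0^\top\psi$ is at most $\lambda$ in absolute value. Since $B\le\sqrt M$, we obtain

$$|\hat w-w^*|_1\lesssim\sqrt M,\qquad|\psi|\le4\lambda.\tag{13}$$

*Step 2: single coordinates.* Suppose that $x_i$ is independent of the other columns in the fit. Put $H_i=x_i^\top\omega x_i=M(1+o(1))$ and $T_i=x_i\cdot\psi+H_i\hat w_i$. The optimality condition reads

$$H_i|\hat w_i|=(|T_i|-\lambda)_+,\qquad x_i\cdot\psi={\rm sign}(T_i)\min\{|T_i|,\lambda\}.$$

We also have

$$T_i=H_iw_i^*+x_i^\top\omega\epsilon^*-\sum_{j\ne i}(x_i^\top\omega x_j)(\hat w_j-w_j^*).$$

Here $|x_i^\top\omega\epsilon^*|\lesssim\sqrt M$ and $|x_i^\top\omega x_j|\lesssim\sqrt M$ for all $j\ne i$. By (13), $|T_i-H_iw_i^*|\lesssim M$.

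For $i=4$ in the full problem, this gives a fixed power $L$ of $\log N$ such that

$$|\hat w_4|\le2L,\qquad\text{and}\qquad \hat w_4=0\ \text{ if }\lambda\ge ML.\tag{14}$$

For $i=1,2$ in the frozen problem, it gives

$$T_i=MB(1+o(1)),\qquad x_i\cdot\psi=\min\{T_i,\lambda\}.\tag{15}$$

*Step 3: the third column.* In the frozen problem, write

$$z=-\frac{\alpha\sqrt v}{1+\alpha^2v}\,\epsilon_\alpha+z'.$$

The vector $z'$ has independent centered Gaussian entries of variance at most one. It is independent of $\epsilon_\alpha$ and of the columns in the fit, and hence of $\psi$. By (13),

$$\sqrt v\,|z\cdot\psi|\lesssim\lambda\,(\alpha v\sqrt M+\sqrt v).$$

This is $o(\lambda)$ if $\alpha=0$ or $\beta<2a$. In both cases, (9) and (15) give

$$x_3\cdot\psi\ge(\sqrt2-o(1))\lambda>\lambda\qquad\text{whenever }\lambda\le MB(1+o(1)).\tag{16}$$

*Proof of (ii).* Suppose that a solution of the full problem has $\hat w_3=0$ and $\hat w_i\ne0$ for some $i\in\{1,2,4\}$. It then also solves the frozen problem with $\alpha=0$. By (14) or (15), $\lambda\le MB(1+o(1))$. Now (16) contradicts the optimality condition $|x_3\cdot\psi|\le\lambda$.

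Every run that selects a relevant variable therefore selects variable $3$, and $\Pi_3\ge\max\{\Pi_1,\Pi_2,\Pi_4\}$. There are only three relevant variables, so ${\rm TPR}>0$ implies ${\rm FDR}\ge1/4$.

*Proof of (iii).* If $\lambda\ge ML$, then $\hat w_4=0$ by (14). Otherwise apply (16) with $\alpha=2L$. It shows that increasing $w_3$ from the frozen solution strictly lowers the full objective. The objective minimized over the other coordinates is convex in $w_3$. Hence every full solution has $\hat w_3>2L\ge|\hat w_4|$.

In both cases $|\hat w_3|\ge|\hat w_4|$. Thus $\Pi_3\ge\Pi_4$ for every $w_{\rm th}$, and SS cannot select variable $4$ without variable $3$. $\square$

## References

1. N. Meinshausen and P. Bühlmann, Stability selection, J. R. Stat. Soc. B **72** (2010).
2. R. D. Shah and R. J. Samworth, Variable selection with error control: another look at stability selection, J. R. Stat. Soc. B **75** (2013).
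3. Z. Ren, Y. Wei and E. Candès, Derandomizing knockoffs, J. Am. Stat. Assoc. **118** (2023).
4. R. F. Barber and E. Candès, Controlling the false discovery rate via knockoffs, Ann. Stat. **43** (2015).
5. E. Candès, Y. Fan, L. Janson and J. Lv, Panning for gold: model-X knockoffs for high dimensional controlled variable selection, J. R. Stat. Soc. B **80** (2018).
6. T. Takahashi, Replica analysis for ensemble techniques in variable selection, arXiv:2408.16799.
7. A. Weinstein, W. J. Su, M. Bogdan, R. F. Barber and E. Candès, A power analysis for model-X knockoffs with $\ell_p$-regularized statistics, Ann. Stat. **51** (2023).
8. T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. C. Bellec, Precise asymptotics of bagging regularized M-estimators, arXiv:2409.15252.
9. Y. Fan, E. Demirkaya, G. Li and J. Lv, RANK: large-scale inference with graphical nonlinear knockoffs, J. Am. Stat. Assoc. **115** (2020).
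10. J. Liu and P. Rigollet, Power analysis of knockoff filters for correlated designs, NeurIPS (2019).
11. Z. T. Ke, J. S. Liu and Y. Ma, Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic, J. Mach. Learn. Res. **25** (2024).
12. A. Spector and L. Janson, Powerful knockoffs via minimizing reconstructability, Ann. Stat. **50** (2022).
13. X. Li and W. Fithian, Whiteout: when do fixed-X knockoffs fail?, arXiv:2107.06388.
14. T. Takahashi and Y. Kabashima, Semi-analytic approximate stability selection for correlated data in generalized linear models, arXiv:2003.08670.
15. D. Amelunxen, M. Lotz and J. Walvin, Effective condition number bounds for convex regularization, IEEE Trans. Inf. Theory **66** (2020).
16. T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, Far East J. Theor. Stat. **48** (2014).
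17. C. Houdré, V. Pérez-Abreu and D. Surgailis, Interpolation, correlation identities, and inequalities for infinitely divisible variables, J. Fourier Anal. Appl. **4** (1998).
18. Y. Hu, Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities, J. Theor. Probab. **10** (1997).
19. H. Araki and S. Yamagami, An inequality for Hilbert–Schmidt norm, Commun. Math. Phys. **81** (1981).
20. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. **1317** (1988).
21. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference **3** (2014).
22. C. Thrampoulidis, S. Oymak and B. Hassibi, Simple error bounds for regularized noisy linear inverse problems, IEEE ISIT (2014).
23. P. Zhao and B. Yu, On model selection consistency of lasso, J. Mach. Learn. Res. **7** (2006).
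24. M. Nouraie, H. Zhu and S. Muller, 2D stability selection: design jittering to exclude correlated irrelevant variables, arXiv:2605.02205.
25. R. Foygel and L. Mackey, Corrupted sensing: novel guarantees for separating structured signals, IEEE Trans. Inf. Theory **60** (2014).
26. M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming, IEEE Trans. Inf. Theory **55** (2009).
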